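# Sparse Portfolio Selection with Unobserved Factors: The Exact Limit of Bayesian Multiple Testing

Claude

*Autonomous unpublished manuscript*

## Abstract

Das and Sen select a portfolio by testing, asset by asset, whether the coefficients of a $k$ factor model equal those of the market. Their statistic does not need the covariance of the slab, but it needs the returns of every factor. We determine what is lost when some factors are unobserved. We assume Gaussian noise of known variance, a fixed number of factors, and a Gaussian slab on the verge of detectability, with $P$ assets, sparsity $p\to0$ and $Pp\to\infty$. At this signal strength, the Bayes oracle can be matched uniformly over the hidden factors if and only if the number of days $n$ is $o(Pp\log(1/p))$. When $n/(2Pp\log(1/p))\to\kappa\in(0,\infty)$, we bound the worst-case risk of every rule from below by a finite dimensional variational problem. A penalized scan attains the bound for all but countably many $\kappa$. The same problem gives the largest share of the non-null assets that a portfolio of prescribed size can hold. We also find the exact limiting risk of a polynomial time rule that alternates testing with principal components. In the Fama–French model with size and value unobserved and an isotropic slab, this rule approaches the bound for every $\kappa$ whenever the oracle has power at least 5%. For sufficiently weak slabs the minimax risk is discontinuous in $\kappa$.

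## 1 Introduction

A manager who holds the market gains nothing from an asset that reproduces it. Das and Sen (2021) turn this into a multiple testing problem. Under their null hypothesis an asset has zero intercept, unit market beta and zero loading on every other factor. A small proportion $p$ of the assets are non-null, and the portfolio is built from the rejections. Their benchmark is the Bayes oracle, whose limiting type II error they give as $\mathbb P(\chi^2_{k+1}\le C)$. They propose a statistic that aims at this benchmark without using the slab covariance, and their simulations favour several factors over the capital asset pricing model (CAPM).

The list of factors is then the main input left, and in practice it is incomplete. Omitted factors are usually estimated by principal components, as in the alpha tests of Giglio, Liao and Xiu (2021). That approach relies on factors that affect many assets. Under the null hypothesis of Das and Sen, only the non-null assets load on the additional factors. To estimate the factors one must find these assets, and the factors are needed to find them.

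We solve this problem at the level of exact constants. Suppose that $d$ columns of the design are observed and $h$ are hidden, and that $n/(2Pp\log(1/p))\to\kappa$. For an isotropic slab and all but countably many $\kappa$, the minimax risk is that of the oracle with $\mathbb P(\chi^2_{d+h}\le C)$ replaced by

$$\mathbb P(\chi^2_d+m^*\chi^2_h\le C),\qquad m^*=\arg\max_{0\le m<1}\Big\{\mathbb E\Big(\frac{\chi^2_d+m\chi^2_h}{C}-1\Big)_++\kappa h\big(m+\log(1-m)\big)\Big\},$$

where the two chi-square variables are independent. Thus a hidden factor counts as the fraction $m^*$ of an observed one. For a general slab, $m^*$ becomes an $h\times h$ matrix.

Asymptotic Bayes optimality under sparsity (ABOS) is due to Bogdan et al. (2011). It was extended to the horseshoe prior by Datta and Ghosh (2013), to multivariate means by Qin and Ghosh (2025), and to one-factor dependence by Ghosh and Chakrabarti (2026). These papers show that the oracle can be approached, whereas we compute the optimal risk when it cannot. The closest testing model is that of Yang et al. (2021) and Chakraborty, Lee and Katsevich (2026), in which the alternatives lie in an unknown subspace. The latter find the limiting power of three particular procedures, for one unknown direction and a fixed non-null proportion. Our lower bound covers all procedures as that proportion vanishes.

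When $d=0$ our model is a sparse spiked covariance model. The scale $Pp\log(1/p)$ is familiar there (Amini and Wainwright, 2009; Cai, Ma and Wu, 2015). Variational formulas for low rank estimation are known at fixed sparsity (Miolane, 2017), and all-or-nothing transitions at vanishing sparsity (Niles-Weed and Zadik, 2020). The closest such result is that of Barbier and Macris (2019). Their main Wishart theorem gives the mutual information for rank one, finitely supported priors, $n\asymp P$ and $p\asymp P^{-\beta}$ with $\beta<1/3$. Luneau, Barbier and Macris (2020) found that in sparse regression with a discrete slab the optimal error is governed by a threshold on the coefficients, and our formula has a similar structure. We treat any fixed rank, an unbounded slab, observed directions and every sparsity with $p\to0$, $Pp\to\infty$, and we obtain the selection risk itself. To our knowledge this is new even for $d=0$.

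Section 2 states the problem and Section 3 describes the rules. Section 4 proves the lower bound and its attainment. Section 5 works out the Fama–French case, and Section 6 discusses the limitations. Five auxiliary results are proved in the Appendix.

## 2 Strategy

The excess returns of asset $i$ over $n$ days are

$$r_i=X\theta_i+\sigma\epsilon_i,\qquad \epsilon_i\sim N_n(0,I),\qquad \theta_i\sim(1-p)\delta_{\mu_0}+pN_{k+1}(\mu_0,\Lambda_0^{-1}),$$

with all $\epsilon_i,\theta_i$ independent, $i=1,\dots,P$. Here $X$ has rank $k+1$, and $X\mu_0=r_m$ is the observed market return. Write

$$\mathcal S=\{i:\theta_i\ne\mu_0\},\qquad s=Pp,\qquad L=\log(1/p).$$

Only the first $d$ columns of $X$ are observed, and the other $h=k+1-d\ge1$ are hidden. The CAPM corresponds to observing $(\mathbf 1,r_m)$. Put $N=n-d$. By Gram–Schmidt, $X=(U,\,U_\perp V)\Delta$. The orthogonal matrix $(U,U_\perp)$ is determined by the observed columns, $\Delta$ is triangular with $\Delta^T\Delta=X^TX$, and $V$ is an unknown $N\times h$ *frame*, that is, a matrix with orthonormal columns. Define

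$$x_i=\frac{U^T(r_i-r_m)}\sigma,\qquad z_i=\frac{U_\perp^T(r_i-r_m)}\sigma,\qquad \xi_i=\binom{a_i}{b_i}=\frac{\Delta(\theta_i-\mu_0)}{\sigma\sqrt{2L}},$$

with $a_i\in\mathbb R^d$ and $b_i\in\mathbb R^h$. Then

$$x_i=\sqrt{2L}\,a_i+e_i',\qquad z_i=\sqrt{2L}\,Vb_i+e_i, \tag{2.1}$$

where the noise vectors are independent and standard normal. Outside $\mathcal S$ we have $\xi_i=0$. On $\mathcal S$ we have $\xi_i\sim N(0,\Omega_P)$, with $\Omega_P=\Delta\Lambda_0^{-1}\Delta^T/(2L\sigma^2)$. We work with (2.1) and allow $d=0$.

A *rule* is a possibly randomized set $B$ of assets computed from the data. It may use $p$, $\sigma$, $\Lambda_0$ and $X^TX$, but not $V$. With losses $\delta_0,\delta_A>0$ for the two kinds of error, put

$$R_V(B)=\delta_0\mathbb E_V|B\setminus\mathcal S|+\delta_A\mathbb E_V|\mathcal S\setminus B|,\qquad R^*=\inf_B\sup_VR_V(B).$$

Das and Sen implement their method with a portfolio of fixed size $\tilde P$. We therefore also study the best coverage of such a portfolio,

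$$\mathcal C^*(\tilde P)=\sup_{B:\,|B|\le\tilde P}\ \inf_V\ s^{-1}\mathbb E_V|B\cap\mathcal S|.$$

## 3 Methodology

### 3.1 Bayes oracle and the posterior

For a frame $V'$ let $y_i(V')=(x_i,V'^Tz_i)$. The likelihood ratio of slab to spike for asset $i$ is

$$\ell_i(V')=\det(I+2L\Omega_P)^{-1/2}\exp\{\tfrac12y_i(V')^TQ\,y_i(V')\},\qquad Q=I-(I+2L\Omega_P)^{-1}.$$

The Bayes oracle knows $V$ and selects $i$ when $p\delta_A\ell_i(V)>(1-p)\delta_0$. Its risk is denoted by $R_{\rm opt}$.

For the lower bound we take $V$ uniformly distributed and give the manager a hint. Fix $\omega\in[0,1)$ and $\tau\in(0,1)$. Independently, *mark* each asset in $\mathcal S$ with probability $\omega$, and each other asset with probability $\omega p^{1-\tau}$. The case $\omega=0$ is the original problem. Let $\tau_i=\tau$ for marked assets and $\tau_i=1$ for the rest. Given the marks, the events $\{i\in\mathcal S\}$ are independent. By Bayes' theorem their odds $\rho_i$ satisfy

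$$\log\rho_i=-\tau_iL+O(1),\qquad \mathbb E[\rho_i1\{i\notin\mathcal S\}]=p. \tag{3.1}$$

The posterior probability that $\mathcal S=A$ is proportional to

$$w(A)=\mathcal L(A)\prod_{i\in A}\rho_i,\qquad \mathcal L(A)=\int\prod_{i\in A}\ell_i(V')\,dV',$$

where $dV'$ is the uniform probability on frames.

### 3.2 Penalized scan

Let $Z_A$ be the matrix with rows $z_i^T/\sqrt N$, $i\in A$. Let $\lambda_1(A)\ge\lambda_2(A)\ge\cdots$ be its squared singular values, padded with zeros. Put $g(\lambda)=\lambda-1-\log\lambda$ for $\lambda\ge1$, and $g(\lambda)=0$ otherwise. Define

$$\Psi(A)=\frac12\sum_{i\in A}\|x_i\|^2+\frac N2\sum_{j=1}^hg(\lambda_j(A)),\qquad \hat A=\arg\max_{|A|\le2s}\big\{\Psi(A)-(L+\sqrt L)|A|\big\}.$$

The second term of $\Psi$ is the profile log likelihood ratio of probabilistic principal components (Tipping and Bishop, 1999). Ties are broken by a fixed ordering throughout.

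### 3.3 Iterated test

Let $H_A$ be the projection onto the leading $\min(h,|A|)$ right singular vectors of $Z_A$. For $i\notin A$ put

$$\tilde S_i(A)=\|x_i\|^2+\|H_Az_i\|^2 .$$

This is the statistic of Das and Sen, with the hidden factors replaced by the principal components of the assets in $A$. Starting from $A_0=\emptyset$, set

$$A_{t+1}=A_t\cup\{i\notin A_t:\tilde S_i(A_t)>2(L+\sqrt L)\}.$$

So $A_1$ is the test with the observed factors alone, and each later round costs one singular value decomposition. Screening before principal components goes back to Bair et al. (2006), and Ma (2013) alternates the two steps.

To build a portfolio of size $\tilde P$ on a set $A$, keep $A$ and add the assets with the largest $\tilde S_i(A)$. If $|A|>\tilde P$, keep the first $\tilde P$ members of $A$.

None of these rules uses $\Lambda_0$. All are unchanged by a common rotation of the $z_i$, so their performance does not depend on $V$.

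## 4 Asymptotic Optimality

**Assumption (A′).** The numbers $d,h,\delta_0,\delta_A$ are fixed. As $P\to\infty$, we have $p\to0$, $s\to\infty$ and $\Omega_P\to\Omega$, where $\Omega$ is positive definite.

Let $\xi=(a,b)\sim N(0,\Omega)$.

**Remark 1.** Assumption (A′) implies Assumption (A) of Das and Sen, with $C=(\det\Omega)^{-1/(k+1)}$. The oracle compares $y_i^TQy_i$ with $2L+(k+1)\log L+O(1)$, and $Q\preceq I$, $Q\to I$. The chi-square tail shows that its type I error is $O(p/L)$. Under the alternative, $y_i/\sqrt{2L}$ converges in law to $\xi$. Hence

$$R_{\rm opt}\sim\delta_As\,\mathbb P(\|\xi\|^2\le1).$$

For the isotropic slab $\Omega=I/C$, this probability is $\mathbb P(\chi^2_{k+1}\le C)$.

The critical regime is

$$N/(2sL)\to\kappa\in(0,\infty). \tag{4.1}$$

The signal over the whole window is held fixed by (A′). A larger $\kappa$ therefore means more hidden factor returns to estimate from the same signal.

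Let $\mathcal M$ be the set of symmetric $h\times h$ matrices with $0\preceq M\prec I$. Define

$$q_M(\xi)=\|a\|^2+b^TMb,\qquad J(M)=-\operatorname{tr}M-\log\det(I-M),$$

$$\Phi(M)=\mathbb E(q_M(\xi)-1)_+-\kappa J(M).$$

The variable $q_M=q_M(\xi)$ has no atom at any positive value. The superlevel sets of $\Phi$ are compact, since $J(M)\to\infty$ as $\|M\|\to1$. For $G\succeq0$, strict concavity and differentiation give

$$\max_{M\in\mathcal M}\{\operatorname{tr}(MG)-\kappa J(M)\}=\operatorname{tr}G-\kappa\log\det(I+G/\kappa), \tag{4.2}$$

with the unique maximizer $\varphi(G)=I-\kappa(\kappa I+G)^{-1}$. Consider the equation

$$M=\varphi(G(M)),\qquad G(M)=\mathbb E[bb^T1\{q_M>1\}]. \tag{4.3}$$

**Theorem 1.**

(a) *Every maximizer of $\Phi$ solves (4.3), and one of them, $M^*$, dominates all the others in the order $\preceq$. It is the only maximizer for all but countably many $\kappa$.*

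(b) *The sequence $M_0=0$, $M_{t+1}=\varphi(G(M_t))$ increases to the smallest solution $M^\circ$ of (4.3).*

(c) *$M^*\to I$ as $\kappa\to0$, and $M^*\to0$ as $\kappa\to\infty$.*

We call $\kappa$ *regular* if the maximizer is unique.

*Proof.* (a) We use the lattice argument of Topkis (1978). For a measurable $D\subset\mathbb R^{k+1}$, let $G^D=\mathbb E[bb^T1_D(\xi)]$. By (4.2),

$$\mathcal F(D):=\max_M\{\mathbb E[(q_M-1)1_D]-\kappa J(M)\}=\mathbb E[(\|\xi\|^2-1)1_D]-\kappa\log\det(I+G^D/\kappa).$$

Exchanging the maxima shows that $\max\mathcal F=\max\Phi$. If $M$ maximizes $\Phi$, then $D=\{q_M>1\}$ maximizes $\mathcal F$ and $M=\varphi(G^D)$, which is (4.3). Conversely, if $D$ maximizes $\mathcal F$, then $\varphi(G^D)$ maximizes $\Phi$.

For $K\succ0$ and $G\succeq0$, the increment

$$\log\det(K+G)-\log\det K=\log\det(I+G^{1/2}K^{-1}G^{1/2})$$

decreases in $K$. Therefore $\mathcal F(D\cup D')+\mathcal F(D\cap D')\ge\mathcal F(D)+\mathcal F(D')$, and the union of two optimal sets is optimal. As $\varphi$ is monotone, any two maximizers of $\Phi$ are dominated by a third. A maximizer of largest trace then dominates all of them.

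If $M\neq M^*$ is another maximizer, then $J(M)<J(M^*)$. Both $-J(M)$ and $-J(M^*)$ are subgradients of the convex function $\kappa\mapsto\max\Phi$. This can happen at only countably many $\kappa$.

(b) The map $M\mapsto\varphi(G(M))$ is monotone and continuous, and is bounded above by $\varphi(\mathbb Ebb^T)\prec I$. So $M_t$ increases to a solution, and by induction it stays below every solution.

(c) By (4.3), $M^*\preceq\mathbb Ebb^T/\kappa$, which gives the second limit. As $\kappa\to0$, we have $\max\Phi\to\mathbb E(q_I-1)_+$. Any limit point $M\preceq I$ of $M^*$ thus satisfies $\mathbb E(q_M-1)_+\ge\mathbb E(q_I-1)_+$. Since $\xi$ has a positive density, $M=I$. ∎

For $T\subset\mathcal S$ and $M\in\mathcal M$, write

$$G_T=\frac1s\sum_{i\in T}b_ib_i^T,\qquad M_T=\varphi(G_T),\qquad \mathcal S(M)=\{i\in\mathcal S:q_M(\xi_i)>\tau_i\}.$$

The next theorem is the lower bound. Its proof rests on Result 3 of the Appendix, which shows that the null assets can raise the posterior weight of a subset of $\mathcal S$ by a factor of only $e^{O(s)}$. The competing weights differ on the larger scale $e^{sL}$.

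**Theorem 2.** *Assume (A′) and (4.1), let $\zeta\in(0,1]$, and let $V$ be uniformly distributed. Every rule with $\mathbb E|B|\le Pp^{\zeta-o(1)}$ satisfies*

$$\limsup s^{-1}\mathbb E|B\cap\mathcal S|\le\mathbb P(q_{M^*}>\zeta).$$

*Consequently $\liminf R^*/(\delta_As)\ge\mathbb P(q_{M^*}\le1)$.*

*Proof.* Fix $\eta\in(0,\zeta/2)$ and put $\bar M=M^*+\eta I$. By compactness and Theorem 1(a), there is $\omega\in(0,1)$ such that $\Phi(M)\ge\max\Phi-2\omega$ implies $M\preceq\bar M$. Introduce marks with this $\omega$ and with $\tau=\zeta-\eta$. Let $\pi_i$ be the posterior inclusion probability given the data and the marks, and put

$$\mathcal W=\{i\in\mathcal S\text{ marked}:q_{\bar M}(\xi_i)\le\tau-\eta\}.$$

We first show that the posterior overlooks $\mathcal W$. Draw $A$ from the posterior, and let $T=A\cap\mathcal S$. For $u>0$, the posterior mass of the sets with

$$w(A\cap\mathcal S)\le e^{-usL}\max_{T'\subset\mathcal S}w(T')$$

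is at most $\Xi e^{-usL}$, where $\Xi$ is defined in Result 3. By that result the mass tends to zero in probability, so Result 4 applies to $T$.

By Result 4(a), $M_T\preceq\bar M$ with probability tending to one. On that event, each $i\in T\cap\mathcal W$ contributes at least $\eta$ to the sum in Result 4(b). Hence $|A\cap\mathcal W|=o_{\mathbb P}(s)$. Since $|\mathcal S|/s$ is uniformly integrable,

$$\mathbb E\sum_{i\in\mathcal W}\pi_i=\mathbb E|A\cap\mathcal W|=o(s). \tag{4.4}$$

Now let $B'$ be the set of marked members of $B$. Given $\mathcal S$, the marks are independent of $B$. Therefore

$$\mathbb E|B'\cap\mathcal S|=\omega\,\mathbb E|B\cap\mathcal S|,\qquad \mathbb E|B'|\le\omega s+\omega p^{1-\tau}\mathbb E|B|=O(s).$$

For $u>0$, split according to whether $\pi_i>u$. The expected number of $i\in B'\cap\mathcal S$ with $\pi_i\le u$ equals $\mathbb E\sum_{i\in B'}\pi_i1\{\pi_i\le u\}$. So

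$$\mathbb E|B'\cap\mathcal W|\le u^{-1}\mathbb E\sum_{i\in\mathcal W}\pi_i+u\,\mathbb E|B'|.$$

By (4.4), and because $u$ is arbitrary, the left side is $o(s)$. Counting the marked members of $\mathcal S\setminus\mathcal W$ now gives

$$\omega\,\mathbb E|B\cap\mathcal S|\le\omega s\,\mathbb P(q_{\bar M}>\zeta-2\eta)+o(s).$$

Divide by $\omega s$, take the upper limit, and let $\eta\to0$.

For the last assertion, the empty rule has risk $\delta_As$. We may thus restrict attention to rules with $\sup_VR_V(B)\le\delta_As$. These have $\mathbb E|B|=O(s)$, and the first assertion applies with $\zeta=1$. ∎

**Theorem 3.** *Assume (A′) and (4.1), with $\kappa$ regular. Then*

$$R^*\sim R_V(\hat A)\sim\delta_As\,\mathbb P(q_{M^*}\le1).$$

*If $\tilde P\ge2s$ and $\log(P/\tilde P)/L\to\zeta\in(0,1]$, then*

$$\mathcal C^*(\tilde P)\to\mathbb P(q_{M^*}>\zeta),$$

*and the portfolio built on $\hat A$ attains this limit.*

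*Proof.* Take $\omega=0$. By Result 2 and (3.1), uniformly over $|A|\le2s$, the criterion maximized by $\hat A$ equals

$$\log w(A)-\sqrt L\,|A|+O_{\mathbb P}(s\log L).$$

Let $T=\hat A\cap\mathcal S$. Result 3 gives $\log w(\hat A)\le\log w(T)+O_{\mathbb P}(s)$. Comparing $\hat A$ with $T$, we get

$$\sqrt L\,|\hat A\setminus\mathcal S|=O_{\mathbb P}(s\log L).$$

With probability tending to one $|\mathcal S|\le2s$, so $\hat A$ can be compared with every $T'\subset\mathcal S$. This gives

$$\log w(T)\ge\max_{T'\subset\mathcal S}\log w(T')-O_{\mathbb P}(s\sqrt L).$$

By Result 4(c), $|\hat A\,\triangle\,\mathcal S(M^*)|=o_{\mathbb P}(s)$. The law of large numbers and uniform integrability give the stated risk, and Theorem 2 shows that it is minimax.

For the portfolio, Theorem 2 is the upper bound. If $\zeta=1$, the set $\hat A$ already attains it. Otherwise fix $\zeta'\in(\zeta,1)$, and condition on $\mathcal S$.

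For a fixed $A$, the null statistics $\tilde S_i(A)$, $i\notin A$, are independent given the data in $A$. Each is stochastically at most $\chi^2_{k+1}$, so it exceeds $2\zeta'L$ with probability at most $p^{\zeta'-o(1)}=o(\tilde P/P)$. By the binomial tail bound, the probability that at least $\tilde P/2$ of them do so is eventually at most $e^{-\tilde P/2}$. There are $e^{O(sL)}$ sets with $|A|\le2s$, and $\tilde P/(sL)\to\infty$. A union bound therefore covers $A=\hat A$.

Also $|\hat A\cup\mathcal S|<\tilde P/2$ with probability tending to one. Hence the portfolio contains every asset with $\tilde S_i(\hat A)>2\zeta'L$. By Result 5 and (4.3), it contains all but $o_{\mathbb P}(s)$ of the $i\in\mathcal S$ with $q_{M^*}(\xi_i)>\zeta'$. Let $\zeta'\downarrow\zeta$. ∎

**Remark 2.** The matrix $M^*$ does not depend on $\zeta$. A larger portfolio lowers the bar for inclusion, but it does not raise the weight that the hidden factors carry.

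**Corollary.** *Assume (A′). Then $R^*/R_{\rm opt}\to1$ if and only if $n=o(sL)$. If $n/(sL)\to\infty$, then $R^*\sim\delta_As\,\mathbb P(\|a\|^2\le1)$, which is attained by ignoring the hidden factors.*

*Proof.* For fixed $\Omega_P$, the risk $R^*$ is nondecreasing in $N$, because a rule may append independent noise coordinates to the $z_i$. We compare with $N=\lceil2\kappa sL\rceil$.

If $n=o(sL)$, use Theorem 3 and let $\kappa\to0$ through regular values. Theorem 1(c) and $R^*\ge R_{\rm opt}$ give the claim. Otherwise, along a subsequence, Theorem 2 applies with some $\kappa>0$. Since $M^*\prec I$, we have $\mathbb P(q_{M^*}\le1)>\mathbb P(\|\xi\|^2\le1)$.

If $n/(sL)\to\infty$, let $\kappa\to\infty$ in Theorem 2. The rule $A_1$ has type I error $o(p)$, and its type II error tends to $\mathbb P(\|a\|^2\le1)$. ∎

The scan searches over exponentially many sets. We now turn to the iterated test.

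**Theorem 4.** *Assume (A′) and (4.1). For each fixed $t\ge0$,*

$$R_V(A_{t+1})\sim\delta_As\,\mathbb P(q_{M_t}\le1).$$

*As $t\to\infty$, the constant decreases to $\mathbb P(q_{M^\circ}\le1)$. In particular, if $M^\circ=M^*$, a fixed number of rounds comes within any prescribed factor $1+\eta$ of $R^*$ asymptotically.*

*Proof.* We first bound the false selections. For large $P$,

$$\alpha:=\mathbb P\big(\chi^2_{k+1}>2(L+\sqrt L)\big)\le pe^{-\sqrt L/2}.$$

Condition on $\mathcal S$, and fix a chain $\emptyset=D_0\subset D_1\subset\dots\subset D_t$ whose last set has $m$ null members. If $A_j=D_j$ for all $j$, then each null $i\in D_j\setminus D_{j-1}$ has $\tilde S_i(D_{j-1})>2(L+\sqrt L)$. Given the data in $D_{j-1}$, these events are independent and have probability at most $\alpha$. Successive conditioning bounds the probability of the chain by $\alpha^m$.

A chain is specified by the entry times of its members, so there are at most $(t+1)^{|\mathcal S|}\binom Pmt^m$ such chains. Since $\mathbb E(t+1)^{|\mathcal S|}\le e^{ts}$,

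$$\mathbb P(|A_t\setminus\mathcal S|=m)\le e^{ts}\big(ets\,e^{-\sqrt L/2}/m\big)^m.$$

Multiply by $m$ and sum over $m\ge\eta s$, for any fixed $\eta>0$. This shows that $\mathbb E|A_t\setminus\mathcal S|=o(s)$.

We next prove by induction that $|A_{t+1}\triangle\,\mathcal S(M_t)|=o_{\mathbb P}(s)$, with $\omega=0$. For $t=0$ this follows from (2.1). If it holds for $t$, Result 5 shows that $\tilde S_i(A_{t+1})/(2L)$ is close to $q_{M_{t+1}}(\xi_i)$ for all but $o_{\mathbb P}(s)$ indices in $\mathcal S\setminus A_{t+1}$. As $q_{M_{t+1}}$ has no atom at one, $A_{t+2}$ agrees up to $o_{\mathbb P}(s)$ indices with $\mathcal S(M_t)\cup\mathcal S(M_{t+1})=\mathcal S(M_{t+1})$.

The risk formula follows by uniform integrability. Theorems 1(b) and 2 give the remaining claims. ∎

**Remark 3.** If $d\ge1$, then $G(0)\succ0$ and so $M_1\succ0$. A single extra round strictly improves on the test with observed factors, for every finite $\kappa$. If $d=0$, then $M^\circ=0$ and the iteration never starts. It is the joint test of intercept and beta that gives the algorithm its starting point.

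## 5 Analytical Study

Suppose that the returns follow the model of Fama and French (1993) and the manager observes only the CAPM design. Then $d=h=2$. Let $\Omega=I/C$ and $c=C/2$.

The problem is invariant under $M\mapsto OMO^T$ for orthogonal $O$. Hence $M^*=m^*I$ and $M^\circ=m^\circ I$ are scalar matrices. The power associated with $mI$ is

$$\mathbb P(\chi^2_2+m\chi^2_2>C)=\frac{e^{-c}-me^{-c/m}}{1-m}. \tag{5.1}$$

**Theorem 5.** *In this setting there is a constant $C_*\in[10,13)$ with the following properties.*

(a) *If $C\le C_*$, then $m^\circ=m^*$ for every $\kappa$. Every $\kappa$ is regular, and $m^*$ is continuous in $\kappa$.*

(b) *If $C>C_*$, then $m^*$, and with it the limiting minimax risk, jumps at some $\kappa_c$. Moreover $m^\circ<m^*$ on an interval immediately to the left of $\kappa_c$.*

*Proof.* The identity $\mathbb E[\chi^2_2f(\chi^2_2)]=2\,\mathbb Ef(\chi^2_4)$ gives $G(mI)=C^{-1}\mathbb P(\chi^2_2+m\chi^2_4>C)\,I$. Put

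$$K(m)=\frac{1-m}{Cm}\,\mathbb P(\chi^2_2+m\chi^2_4>C).$$

Then $K(0+)=\infty$ and $K(1)=0$. Equation (4.3) for $mI$ reads $K(m)=\kappa$, and

$$\frac d{dm}\Phi(mI)=\frac{2m}{1-m}\big(K(m)-\kappa\big). \tag{5.2}$$

Conditioning on $\chi^2_4$,

$$\mathbb P(\chi^2_2+m\chi^2_4>C)=e^{-c/m}(1+c/m)+e^{-c}\int_0^{c/m}ve^{-(1-m)v}\,dv.$$

Substitute $x=c(1-m)/m$ and $\gamma(x)=1-(1+x)e^{-x}$. We obtain $K=e^{-c}H(x)/(2c^2)$, where

$$H(x)=x+c\{xe^{-x}+2\gamma(x)\}+c^2\gamma(x)/x,$$

$$H'(x)=1+c(1+x)e^{-x}-c^2\,\frac{1-(1+x+x^2)e^{-x}}{x^2}.$$

For each $x$, the ratio $H'(x)/c^2$ is strictly decreasing in $c$. So the values of $c$ for which $H'\ge0$ on $(0,\infty)$ form an interval $(0,C_*/2]$.

For $c=6.5$ we have $H'(5)=91.39e^{-5}-0.69<0$. For $c=5$, the inequality $H'\ge0$ is equivalent to

$$(25-x^2)e^x\le25+25x+30x^2+5x^3.$$

This is clear for $x\ge5$. The Taylor coefficients of the left side are negative from degree six on, so the left side is at most

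$$25+25x+\tfrac{23}2x^2+\tfrac{19}6x^3+\tfrac{13}{24}x^4+\tfrac1{24}x^5.$$

For $x\le5$, the bounds $x^4\le25x^2$ and $x^5\le25x^3$ finish the check. Thus $10\le C_*<13$.

(a) The function $H$ is analytic, nonconstant and nondecreasing. Hence $K$ is strictly decreasing, and $K(m)=\kappa$ has one root, which is continuous in $\kappa$. Every maximizer lies between $M^\circ$ and $M^*$, so it is unique.

(b) Now $K'>0$ on some interval. By (5.2), a stationary point in that interval is a strict local minimum, so $m^*$ avoids the interval. Since $J(mI)$ increases in $m$, the maximizer $m^*$ is nonincreasing in $\kappa$. It passes from 1 to 0 by Theorem 1(c), and so it jumps at some $\kappa_c$.

The one-sided limits $m^-<m^+$ are both maximizers at $\kappa_c$. Thus (5.2) integrates to zero between them, and $K(m')<\kappa_c$ for some $m'\in(m^-,m^+)$. For $K(m')<\kappa<\kappa_c$, we get $m^\circ<m'<m^+\le m^*$. ∎

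**Observations.**

1. At $C=10$ the oracle has power $6e^{-5}\approx0.04$. Whenever its power is at least 5%, case (a) applies, and the iterated test approaches the minimax risk for every $\kappa$.
2. Numerical evaluation of $H'$ gives $C_*\approx12.5$.
3. The table evaluates $K$ and (5.1) at $C=4$. Its first column of numbers is the oracle and its last is the CAPM test. These are values of the limiting formulas, not simulations.

| $\kappa$ | $\to0$ | 0.037 | 0.103 | 0.211 | $\to\infty$ |
|---|---|---|---|---|---|
| $m^*$ | 1 | 0.8 | 0.5 | 0.2 | 0 |
| Power of the minimax rule | 0.406 | 0.348 | 0.252 | 0.169 | 0.135 |

## 6 Discussion

Under (A′), the factors in the method of Das and Sen can be dispensed with at no asymptotic cost exactly when $n=o(Pp\log(1/p))$. At the critical scale and for regular $\kappa$, the matrix $M^*$ gives the exact cost, both for the additive risk and for portfolios of fixed size. Knowing the slab covariance does not reduce this cost, since the lower bound allows that knowledge and the scan does not use it.

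Our rules use $p$, $h$ and a common known $\sigma$, and the number of factors is fixed. At the countably many irregular values of $\kappa$ we prove the lower bound but do not show that it is attained. When $M^\circ\ne M^*$, the iterated test is suboptimal, and we do not know whether another polynomial time rule closes the gap. Finally, the results concern the identification of non-null assets and make no claim about realized returns.

## Appendix

We assume (A′) and (4.1) throughout. Matrix norms and matrix error terms refer to the operator norm. Write

$$Z_A=W_AV^T+E_A,$$

where $W_A$ has rows $\sqrt{2L/N}\,b_i^T$ and $E_A$ has rows $e_i^T/\sqrt N$. Note that $|\mathcal S|/s\to1$ in probability, that $\sum_{\mathcal S}\|\xi_i\|^4=O_{\mathbb P}(s)$, and that $s=o(N)$.

We use the following bound (Davidson and Szarek, 2001). For an $m\times m'$ standard Gaussian matrix with $m\le m'$, all singular values lie within $\sqrt m+t$ of $\sqrt{m'}$, with probability at least $1-2e^{-t^2/2}$.

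**Result 1.**

(a) *Uniformly over $|A|\le2s$, we have $\|Z_A\|=O_{\mathbb P}(1)$ and $\sum_A\|x_i\|^2=O_{\mathbb P}(sL)$.*

(b) *Let $D\supset\mathcal S$ be any random set with $|D\setminus\mathcal S|=o_{\mathbb P}(s)$. Then $E_DE_D^T=I+o_{\mathbb P}(1)$ and $E_DV=o_{\mathbb P}(1)$. Consequently, uniformly over $A\subset D$,*

$$Z_AV=W_A+o_{\mathbb P}(1),\qquad Z_AZ_A^T=I+W_AW_A^T+o_{\mathbb P}(1),\qquad W_A^TW_A=G_{A\cap\mathcal S}/\kappa+o_{\mathbb P}(1).$$

*Proof.* (a) The signal parts are controlled by $\sum_{\mathcal S}\|\xi_i\|^2=O_{\mathbb P}(s)$. For the noise, take a union bound over the $e^{O(sL)}$ sets, with $t$ a large multiple of $\sqrt{sL}$.

(b) Fix $\eta\in(0,1)$ and condition on $\mathcal S$ and $V$. There are at most $(e/(\eta p))^{\eta s}=e^{(1+o(1))\eta sL}$ sets $D$ with $|D\setminus\mathcal S|\le\eta s$. Apply the bound to $\sqrt NE_D$ and $\sqrt NE_DV$, with $t=2\sqrt{\eta sL}$. With probability tending to one, both errors are $O(\sqrt\eta)+o(1)$ for all these sets. Let $\eta\to0$. The consequences follow by expanding $Z_A$, since $\|W_A\|\le\|W_{\mathcal S}\|=O_{\mathbb P}(1)$. ∎

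The next statement evaluates a spherical integral of fixed rank, as in Guionnet and Maïda (2005) and Guionnet and Husson (2022). We give a direct proof because we need an error bound.

**Result 2.** *$\max_{|A|\le2s}|\log\mathcal L(A)-\Psi(A)|=O_{\mathbb P}(s\log L)$.*

*Proof.* By Result 1(a), $\sum_A\|y_i(V')\|^2=O_{\mathbb P}(sL)$ uniformly in $A$ and $V'$. Since $I-Q=O(1/L)$, replacing $Q$ by $I$ changes $\log\mathcal L(A)$ by $O_{\mathbb P}(s)$. The determinants contribute $O(s\log L)$. It remains to show that, when $\lambda_1$ is bounded,

$$\log\int e^{N\|Z_AV'\|_F^2/2}\,dV'=\frac N2\sum_{j\le h}g(\lambda_j)+O(s\log L). \tag{A.1}$$

Let $m=\lceil2s\rceil$. By invariance, $\|Z_AV'\|_F^2$ has the law of $\operatorname{tr}\{Y^T\operatorname{diag}(\lambda_1,\dots,\lambda_m)Y\}$, where $Y$ is the top $m\times h$ block of a uniform frame. For $h\le m\le N-h$, this block has density

$$c_m\det(I-Y^TY)^{N'/2}\quad\text{on }\{\|Y\|<1\},\qquad c_m=\pi^{-mh/2}\prod_{j=1}^h\frac{\Gamma((N-j+1)/2)}{\Gamma((N-m-j+1)/2)},$$

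with $N'=N-m-h-1$ (Eaton, 1989, Chapter 7).

For the upper bound, $c_m\le(N/2\pi)^{mh/2}$. The support lies in a Frobenius ball of radius $\sqrt h$, whose volume is at most $(2\pi e/m)^{mh/2}$. The product of these two bounds is $(eN/m)^{mh/2}=e^{O(s\log L)}$. Let $t_1\ge\dots\ge t_h$ be the eigenvalues of $Y^TY$. By von Neumann's inequality, the trace above is at most $\sum_{j\le h}\lambda_jt_j$. Finally,

$$\sup_{0\le t<1}\{N\lambda t+N'\log(1-t)\}=N'g(N\lambda/N')\le Ng(\lambda)+O(m),$$

because $g$ is nonnegative and 1-Lipschitz. This proves the upper bound in (A.1).

For the lower bound, discard all rows of $Y$ but the first $h$, which can only reduce the trace. The remaining block has the density above with $m=h$. Its constant $c_h$ is bounded below, since the determinant is at most one and the support is bounded. Integrate over the ball of radius $1/N$ around $\operatorname{diag}(\sqrt{t_j})$, where $t_j=1-1/\max(\lambda_j,1)$. These $t_j$ are bounded away from one. On this ball the logarithm of the integrand is at least $\frac N2\sum_jg(\lambda_j)-O(1)$, and the volume is of order $N^{-h^2}$. Since $\log N=O(s\log L)$, (A.1) follows. ∎

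The following is a first moment bound, taken conditionally on the planted part of the data.

**Result 3.** *Let $\Xi=\sum_Aw(A)/w(A\cap\mathcal S)$, the sum running over all sets of assets. Then $0\le\log\Xi=O_{\mathbb P}(s)$.*

*Proof.* The term $A=\emptyset$ equals one. Condition on $V$, $\mathcal S$, the marks and the data of the assets in $\mathcal S$. The remaining data are independent and standard normal, so each null $\ell_i(V')$ has mean one for every $V'$. By Tonelli's theorem, the conditional mean of $w(A)$ is $w(A\cap\mathcal S)\prod_{A\setminus\mathcal S}\rho_i$. The conditional mean of $\Xi$ is therefore

$$2^{|\mathcal S|}\prod_{i\notin\mathcal S}(1+\rho_i)\le\exp\Big(|\mathcal S|+\sum_{i\notin\mathcal S}\rho_i\Big).$$

By (3.1), the exponent has mean $2s$. Markov's inequality, applied conditionally and then to the exponent, completes the proof. ∎

**Result 4.** *Let $T\subset\mathcal S$ be any random set with $\log w(T)\ge\max_{T'\subset\mathcal S}\log w(T')-o_{\mathbb P}(sL)$. Then:*

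(a) *$\Phi(M_T)\ge\max\Phi-\omega-o_{\mathbb P}(1)$;*

(b) *$\sum_{i\in T\triangle\mathcal S(M_T)}|q_{M_T}(\xi_i)-\tau_i|=o_{\mathbb P}(s)$;*

(c) *if $\omega=0$ and $\kappa$ is regular, $|T\triangle\mathcal S(M^*)|=o_{\mathbb P}(s)$.*

*Proof.* Uniformly over $T'\subset\mathcal S$, the Cauchy–Schwarz inequality gives

$$\tfrac12\sum_{T'}\|x_i\|^2=L\sum_{T'}\|a_i\|^2+o_{\mathbb P}(sL).$$

Result 1(b) and Weyl's inequality give

$$\frac N{2sL}\sum_{j\le h}g(\lambda_j(T'))=\operatorname{tr}G_{T'}-\kappa\log\det(I+G_{T'}/\kappa)+o_{\mathbb P}(1).$$

Combining these with Result 2, (3.1) and (4.2), we find that $\log w(T')/(sL)=F(T')+o_{\mathbb P}(1)$ uniformly, where

$$F(T')=\max_{M\in\mathcal M}\Big\{\frac1s\sum_{i\in T'}(q_M(\xi_i)-\tau_i)-\kappa J(M)\Big\}.$$

The maximum is attained at $M_{T'}$. Put

$$\Phi_P(M)=\frac1s\sum_{i\in\mathcal S}(q_M(\xi_i)-\tau_i)_+-\kappa J(M).$$

Exchanging the maxima gives $\max F=\max\Phi_P$. Moreover,

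$$F(T)=\Phi_P(M_T)-\frac1s\sum_{i\in T\triangle\mathcal S(M_T)}|q_{M_T}(\xi_i)-\tau_i|.$$

By hypothesis $F(T)\ge\max F-o_{\mathbb P}(1)$. This yields (b), and also $\Phi_P(M_T)\ge\max\Phi_P-o_{\mathbb P}(1)$.

Since $|q_M-q_{M'}|\le\|M-M'\|\,\|b\|^2$ and $\mathcal M$ is bounded, the law of large numbers for $\Phi_P$ holds uniformly in $M$. The limit is $\Phi(M)+\omega\,\mathbb E[(q_M-\tau)_+-(q_M-1)_+]$, which lies between $\Phi$ and $\Phi+\omega$. This proves (a).

In case (c), part (a) implies that $M_T\to M^*$ in probability. Fix $\eta>0$. An index in $T\triangle\mathcal S(M^*)$ satisfies at least one of the following:

- $|q_{M^*}(\xi_i)-1|\le2\eta$;
- $|q_{M_T}(\xi_i)-q_{M^*}(\xi_i)|>\eta$;
- it contributes more than $\eta$ to the sum in (b).

The last two cases account for $o_{\mathbb P}(s)$ indices. The first accounts for $s\{\mathbb P(|q_{M^*}-1|\le2\eta)+o_{\mathbb P}(1)\}$. Let $\eta\to0$. ∎

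**Result 5.** *Let $\omega=0$ and fix $M\in\mathcal M$. Let $A$ be any random set with $|A\triangle\mathcal S(M)|=o_{\mathbb P}(s)$, and put $M'=\varphi(G(M))$. Then*

$$\sum_{i\in\mathcal S\setminus A}\Big|\frac{\tilde S_i(A)}{2L}-q_{M'}(\xi_i)\Big|=o_{\mathbb P}(s).$$

*Proof.* By the law of large numbers and the Cauchy–Schwarz inequality, $G_{A\cap\mathcal S}\to G(M)$ in probability. Apply Result 1(b) with $D=A\cup\mathcal S$. Write $K=Z_AZ_A^T$, and let $\Pi$ be the projection onto its leading $\min(h,|A|)$ eigenvectors. Then $H_A=Z_A^TK^{-1}\Pi Z_A$. (If $A$ is empty, all these terms are zero.)

The matrix $W_AW_A^T$ has rank at most $h$. By Weyl's inequality, the remaining eigenvalues of $K$ are $1+o_{\mathbb P}(1)$. Hence

$$\|(I-\Pi)W_A\|^2\le\|(I-\Pi)(K-I)(I-\Pi)\|+o_{\mathbb P}(1)=o_{\mathbb P}(1).$$

It follows that

$$V^TH_AV=W_A^T(I+W_AW_A^T)^{-1}W_A+o_{\mathbb P}(1)=I-(I+W_A^TW_A)^{-1}+o_{\mathbb P}(1)=M'+o_{\mathbb P}(1).$$

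For the noise, Result 1(b) gives

$$E_{\mathcal S\setminus A}Z_A^T=E_{\mathcal S\setminus A}VW_A^T+E_{\mathcal S\setminus A}E_A^T=o_{\mathbb P}(1),$$

since the last matrix is an off-diagonal block of $E_DE_D^T$. Thus $\|E_{\mathcal S\setminus A}H_A\|=o_{\mathbb P}(1)$. As $H_A$ has rank at most $h$,

$$\sum_{i\in\mathcal S\setminus A}\|H_Ae_i\|^2\le Nh\,\|E_{\mathcal S\setminus A}H_A\|^2=o_{\mathbb P}(sL).$$

Also $\sum_{\mathcal S}\|e_i'\|^2=O_{\mathbb P}(s)$. Now expand

$$\frac{\tilde S_i(A)}{2L}=\Big\|a_i+\frac{e_i'}{\sqrt{2L}}\Big\|^2+\Big\|H_AVb_i+\frac{H_Ae_i}{\sqrt{2L}}\Big\|^2,$$

sum over $\mathcal S\setminus A$, and bound the cross terms by the Cauchy–Schwarz inequality. ∎
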